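\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\DC}{\mathbf{DC}}
\newcommand{\EC}{\mathbf{EC}}
\newcommand{\ECD}{\mathbf{ECD}}
\newcommand{\NTPP}{\mathbf{NTPP}}
\newcommand{\SP}{\mathbf{SP}}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\RCP}{\mathrm{RCP}}
\newcommand{\CRA}{\mathrm{CRA}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{\Large\bf Contact relation algebras and extensional composition tables for manifolds of dimension at least two}
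\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the contact relation algebra (CRA) of the standard model of the Region Connection Calculus (RCC) over $\R^n$, for every $n\geq2$. A binary relation between regions can be built from contact by the operations of relation algebra if and only if it is invariant under homeomorphisms and definable without parameters in second-order arithmetic. A corresponding statement holds for every connected, second countable manifold without boundary of dimension at least two. On such a manifold, RCC8 has a coarsest refinement with an extensional composition table: it is the classification of pairs of regions up to homeomorphism of the manifold. We also show that, for $n\geq2$, the atomicity of the CRA of $\R^n$ is independent of ZFC, and that it is undecidable whether a relation-algebraic equation about contact holds in all RCC models.
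\end{abstract}

\section{Introduction}

Qualitative spatial reasoning describes a scene by binary relations between its regions, and draws conclusions by composing these relations. In the \emph{Region Connection Calculus} (RCC) of Randell, Cui and Cohn \cite{RCC}, all relations are derived from the contact relation $\bC$. In the standard model over a space $X$, the regions are the regular closed sets other than $\emptyset$ and $X$, and two regions are in contact when they intersect. The best known derived relations are the eight jointly exhaustive and pairwise disjoint (JEPD) relations RCC8.

The composition table of a JEPD set lists, for any two members $\bR$ and $\bS$, the members which meet $\bR\circ\bS$. The table is \emph{extensional} if every listed relation is contained in $\bR\circ\bS$, so that the table computes true composition. The RCC8 table is extensional in no RCC model \cite{LY}. Bennett, Isli and Cohn \cite{BIC} suggested that an extensional table might be reached by refining the relations. Such a refinement must account for every relation in the relation algebra generated by $\bC$, the \emph{contact relation algebra} (CRA). Li, Li and Ying \cite{LLY} accordingly restate the question as that of determining this algebra.

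Earlier answers are lower bounds. D\"untsch, Schmidt and Winter \cite{DSW} found 25 JEPD relations in the CRA of every RCC model. Mormann \cite{Mormann} showed that the CRA of the plane is infinite, and Li, Li and Ying \cite{LLY} constructed infinite chains in the CRA of each $\R^n$. This excludes a finite table. It leaves open which relations belong to the algebra, and how far RCC8 has to be refined.

More is known about full first-order logic, of which relation algebra is the three-variable fragment \cite{TG}. Pratt and Schoop \cite{PS} showed that infinitary formulas express all topological relations between polygons in the closed plane. The results closest to ours are due to Davis \cite{Davis13}. He proved that a relation between bounded rational polyhedra in dimension two or three is first-order definable from contact exactly when it is arithmetical and invariant under rational PL homeomorphisms. Over the bounded regular closed regions of $\R^n$, he proved that all invariant analytical relations between compact sets \emph{with empty interior} are implicitly definable. Here \emph{analytical} means definable without parameters in second-order arithmetic. Other definability theorems of this kind use richer structures, namely regions with convexity or distance comparison \cite{Davis06}, or the homeomorphism group of a compact manifold \cite{KN}.

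In this paper we determine the CRA in all dimensions $n\geq2$. For $\R^n$ it consists of \emph{all analytical binary relations which are invariant under homeomorphisms} (Corollary \ref{cor:euclid}). The regions may be unbounded or wild. This is a case of Theorem \ref{thm:main}, which treats all connected, second countable $n$-manifolds without boundary uniformly, and which also describes the first-order definable relations of every arity.

On these manifolds we then settle the question of Bennett, Isli and Cohn. An extensional refinement of RCC8 exists, but every such refinement separates any two pairs of regions which are not related by a homeomorphism (Theorem \ref{thm:table}). The complete topological classification is therefore the only extensional refinement made of topological relations. We obtain two further consequences. For $n\geq2$, ZFC does not decide whether the CRA of $\R^n$ is atomic (Theorem \ref{thm:zfc}). Also, the three-variable fragment of the RCC theory is undecidable (Theorem \ref{thm:undec}).

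The proof has two parts. First we store any two regions in a single region, in such a way that relation-algebraic terms recover them. By a classical argument of Tarski, three variables then do the work of arbitrarily many. Second, we describe a configuration of regions up to homeomorphism by a first-order formula. Coordinates cannot be defined for this purpose, even with parameters, because finitely many regions are preserved by every homeomorphism supported in a ball which misses their boundaries. We describe instead a nowhere dense set whose complement consists of open cells, and we certify these cells by the flatness theorems of geometric topology.

Section 2 fixes notation and recalls Tarski's argument. Sections 3 and 4 contain the two parts of the proof. Section 5 concerns composition tables, Section 6 concerns atoms and equations, and Section 7 concludes.

\section{Contact relation algebras}

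\subsection{The models}

Throughout, $n\geq2$ is fixed. A \emph{manifold} is a connected, second countable, Hausdorff topological $n$-manifold without boundary, and $X$ denotes a manifold with a compatible metric. A \emph{chart} is an open subset together with a homeomorphism onto $\R^n$. A \emph{standard ball} is a set which is a closed round ball in some chart. We write $A^\circ$, $\overline A$ and $\partial A$ for the interior, closure and boundary of $A$ in $X$.

The regular closed subsets of $X$ form an RCC model $\RC(X)$, with complement $a'=\overline{X\setminus a}$. Its subalgebra $\RCP(\R^n)$ of \emph{polyhedra}, for $X=\R^n$, is generated by the closed half-spaces. In either model, $U$ is the set of \emph{regions}, that is, of elements other than $\emptyset$ and $X$, and $a\bC b$ means $a\cap b\neq\emptyset$.

For relations on $U$ we write $-\bR$ for the complement, $\bR^\sim$ for the converse, $\bR\circ\bS$ for the composition (first $\bR$, then $\bS$), $1'$ for the identity and $1$ for $U\times U$. A \emph{term} is an expression built from $\bC$ and $1'$ by Boolean operations, converse and composition. The CRA is the set of values of terms, and $\CRA(X)$ is the CRA of $\RC(X)$. A subset $A\subseteq U$ is identified with $\{(a,a):a\in A\}$. We use the following familiar relations (see \cite{DSW,LLY}), shown with their meaning for a pair $(a,b)$:
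\[
\begin{array}{lcl@{\qquad}l}
\DC&=&-\bC & a\cap b=\emptyset\\
\bP&=&-(\bC\circ\DC) & a\subseteq b\\
\bO&=&\bP^\sim\circ\bP & a^\circ\cap b^\circ\neq\emptyset\\
\EC&=&\bC\cap-\bO & a\cap b\neq\emptyset,\ a^\circ\cap b^\circ=\emptyset\\
\ECD&=&-\bO\cap-(\bP\circ\bP^\sim) & b=a'\\
\NTPP&=&\DC\circ\ECD & a\subseteq b^\circ.
\end{array}
\]

The next lemma is used several times.

\begin{lemma}\label{lem:balls}
Let $F$ be a nonempty closed proper subset of $X$. There are pairwise disjoint standard balls $Q_0,Q_1,\ldots$ in $X\setminus F$ such that

{\rm(1)} each component of $X\setminus F$, and each neighborhood of a point of $\partial F$, contains some $Q_k$;

{\rm(2)} for any closed sets $F_k\subseteq Q_k$, the set $F\cup\bigcup_kF_k$ is closed, and each $F_k$ is clopen in it.
\end{lemma}
\begin{proof}
List as $W_0,W_1,\ldots$ the components of $X\setminus F$ and the sets $V\setminus F$, where $V$ runs through the members of a countable base which meet $\partial F$. Each $W_k$ is open and has points arbitrarily near $F$; for a component this follows from the connectedness of $X$. Choose $Q_k\subseteq W_k$ so that all its points lie within $2^{-k}$ of $F$ and are nearer to $F$ than any point of the earlier balls. Then the balls are disjoint and (1) holds. Each point outside $F$ has a neighborhood meeting only finitely many balls, which gives (2).
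\end{proof}

\subsection{Analytical relations}

Put $E=\R^{2n+1}$. Every manifold embeds in $E$ as a closed subset. Fix an effective enumeration of the rational open balls of $E$. The \emph{code} of a closed set $F\subseteq E$ is the set of indices of the balls meeting $F$. A set of tuples of subsets of $\N$ is \emph{analytical} if it is definable without parameters in the standard model of second-order arithmetic. As usual, formulas of second-order arithmetic can quantify over points of Euclidean spaces, sequences of points, closed sets, and continuous maps between closed sets.

\begin{defi}
A \emph{presentation} of $(X,a_1,\ldots,a_m)$ is the tuple of codes of $h(X),h(a_1),\ldots,h(a_m)$, for a closed embedding $h:X\to E$. For an analytical set $\mathcal A\subseteq\mathcal P(\N)^{m+1}$, put
\[
\mathcal A^X=\{(a_1,\ldots,a_m)\in U^m:\text{some presentation of $(X,a_1,\ldots,a_m)$ is in }\mathcal A\}.
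\]
The relations $\mathcal A^X$ are the \emph{analytical topological relations} on $X$.
\end{defi}

Two tuples of regions of $X$ have a common presentation exactly when a homeomorphism of $X$ carries one to the other, and then they have the same presentations. In particular, $\mathcal A^X$ is invariant under homeomorphisms.

\subsection{Projections}

Relations $\pi_0,\pi_1$ on $U$ are \emph{projections} if they are partial functions and $\pi_0^\sim\circ\pi_1=1$. The equation says that for all $a_0,a_1$ there is a $z$ with $\pi_0(z)=a_0$ and $\pi_1(z)=a_1$. Put $p_j=\pi_1^j\circ\pi_0$. By induction, every tuple $(a_0,\ldots,a_{l-1})$ equals $(p_0(z),\ldots,p_{l-1}(z))$ for some $z$. The following lemma is Tarski's \cite{TG}; we recall its short proof.

\begin{lemma}\label{lem:tarski}
From two terms $\pi_0,\pi_1$ and a first-order formula $\varphi(v_0,v_1)$ in $\bC$ one can compute a term which defines the same relation as $\varphi$ in every structure $\langle U,\bC\rangle$ in which $\pi_0,\pi_1$ are projections.
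\end{lemma}
\begin{proof}
Let the variables of $\varphi$ be among $v_0,\ldots,v_{l-1}$, where $l\geq2$. Put $\Delta=1'\cap\bigcap_{j<l}(p_j\circ p_j^\sim)$ and $\mathbf E_i=\bigcap_{j<l,\,j\neq i}(p_j\circ p_j^\sim)$. Define
\[
\begin{array}{ll}
[v_i\bC v_j]=\Delta\cap(p_i\circ\bC\circ p_j^\sim),\quad & [v_i=v_j]=\Delta\cap(p_i\circ p_j^\sim),\\
{[\neg\psi]}=\Delta\cap-[\psi], & [\psi\wedge\chi]=[\psi]\cap[\chi],\\
{[\exists v_i\,\psi]}=\Delta\cap(\mathbf E_i\circ[\psi]\circ1).
\end{array}
\]
By induction, $[\psi]$ is the set of $z\in\Delta$ such that $(p_0(z),\ldots,p_{l-1}(z))$ satisfies $\psi$. The required term is $p_0^\sim\circ[\varphi]\circ p_1$.
\end{proof}

\section{Coding two regions by one}

In this section the model is $\RC(X)$ or $\RCP(\R^n)$. We construct projections in its CRA. The region $z$ which codes $(a_0,a_1)$ will have $\partial a_0\cup\partial a_1$ in its boundary. Small markers with holes will tell which complementary components belong to $a_0$ and which to $a_1$.

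\subsection{Separable parts}

Following Mormann \cite{Mormann}, we count components by means of separable parts. Put
\[
\SP=\bP\cap-(\EC\circ\bP).
\]
Then $m\,\SP\,z$ holds if and only if $m$ is a clopen subset of $z$. Indeed, if $m$ is clopen in $z$, a region $w\subseteq z$ which does not overlap $m$ lies in the closed set $z\setminus m$. Conversely, let $m\,\SP\,z$ and put $w=\overline{z^\circ\setminus m}$. Then $z=m\cup w$, and $w$ is empty or a part of $z$ not overlapping $m$, so $w\cap m=\emptyset$.

A nonempty clopen subset of a region is again a region. Hence a region has at least $k+1$ components if and only if it is in the range of $(\SP\cap-1')^k$. So the set $N_k$ of regions with exactly $k$ components is in the CRA. So is
\[
M_k=N_1\cap(\ECD\circ N_k\circ\ECD),
\]
the set of connected regions whose complement has exactly $k$ components.

A \emph{ball with $j$ holes} is a standard ball $Q$ with the interiors of $j$ disjoint round balls in $Q^\circ$ removed. Since $n\geq2$, both this set and $X\setminus Q^\circ$ are connected, so a ball with $j$ holes belongs to $M_{j+1}$. For polyhedra we use cubes with cubical holes.

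\subsection{Markers}

Let $\bD$ be a relation in the CRA, to be chosen below. For $e=(e_0,e_1)\in\{0,1\}^2$ put $k(e)=2+e_0+2e_1$. A \emph{marker of $z$ with label $e$} is a region $m\in M_{k(e)}$ with $m\bD z$. Put $\bT_0=\DC$ and $\bT_1=\NTPP$, and for $i=0,1$ define
\[
\mathbf A_i=-\bigl((\DC\cup\NTPP^\sim)\circ N_1\circ(\bO\cap-\bP)\bigr)\ \cap\ \bigcap_e-\bigl(\bD^\sim\circ M_{k(e)}\circ-\bT_{e_i}\bigr).
\]
Thus $z\mathbf A_ia$ says:

(a) every connected region which misses $\partial z$ is contained in $a$ or does not overlap $a$;

(b) a marker of $z$ with label $e$ lies in $a^\circ$ if $e_i=1$, and misses $a$ if $e_i=0$.

\noindent Finally put $\pi_i=\mathbf A_i\cap-(\mathbf A_i\circ-1')$. This relates $z$ to $a$ when $a$ is the only region with $z\mathbf A_ia$, so $\pi_i$ is a partial function in any structure.

\begin{lemma}\label{lem:decode}
Let $a_0,a_1,z$ be regions, and let $K\supseteq\partial a_0\cup\partial a_1$ be closed and nowhere dense. Suppose that

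{\rm(1)} $\partial z$ is the union of $K$ and the boundaries of the markers of $z$;

{\rm(2)} the markers of $z$ miss $K$, and each component of $X\setminus K$ contains one;

{\rm(3)} a marker of $z$ with label $e$ is contained in $a_i$ if and only if $e_i=1$.

\noindent Then $\pi_0(z)=a_0$ and $\pi_1(z)=a_1$.
\end{lemma}
\begin{proof}
A connected set which misses $K$ lies in $a_i^\circ$ or in $X\setminus a_i$. Hence $a_i$ satisfies (a) and (b).

Suppose that $a$ satisfies (a) and (b), and let $p\notin K$. If $p$ lies in a marker, then $p\notin\partial a$ by (b). Otherwise $p\notin\partial z$ by (1). Then $p$ is interior to a connected region missing $\partial z$, and $p\notin\partial a$ by (a). Thus $\partial a\subseteq K$, and each component of $X\setminus K$ lies in $a$ or misses it. Such a component contains a marker, so by (b) and (3) it lies in $a$ exactly when it lies in $a_i$. The regular closed sets $a$ and $a_i$ therefore agree on a dense open set, and are equal.
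\end{proof}

\begin{prop}\label{prop:proj}
The relations $\pi_0,\pi_1$ are projections in $\RC(X)$ for $\bD=\SP$, and in $\RCP(\R^n)$ for $\bD=\SP\cup(\SP\circ\ECD)$.
\end{prop}
\begin{proof}
Given $a_0,a_1$, we construct $z$ as in Lemma \ref{lem:decode}.

Case I: $\RC(X)$. The set $K=\partial a_0\cup\partial a_1$ is nonempty, closed and nowhere dense. Take balls $Q_k$ for $K$ by Lemma \ref{lem:balls}. For each $k$, let $e$ record which of $a_0,a_1$ contain $Q_k$, and let $m_k$ be $Q_k$ with $k(e)-1$ holes. Put $z=K\cup\bigcup_km_k$. This set is closed and $\bigcup_km_k^\circ$ is dense in it, so it is a region. Each point of $K$ is a limit of holes, so $\partial z=K\cup\bigcup_k\partial m_k$. Each $m_k$ is connected and clopen in $z$. Any nonempty connected clopen subset of $z$ meets some $m_k$, by density, and hence equals it. So the markers of $z$ are exactly the $m_k$, and (1)--(3) hold.

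Case II: $\RCP(\R^n)$. Here the markers of $z$ are taken among the components of $z$ and of $z'$. Choose finitely many distinct hyperplanes whose union $K$ contains $\partial a_0\cup\partial a_1$, and a positive side of each. Let $z_0$ be the union of those closed chambers which lie on an even number of positive sides. Then $\partial z_0=K$. In each open chamber take six disjoint closed cubes, and give each of them $k(e)-1$ holes, where $e$ records which of $a_0,a_1$ contain the chamber. Let $z$ be the Boolean symmetric difference of $z_0$ and the union of these perforated cubes.

A component $c$ of $z$ or $z'$ is of one of three kinds. It may be a perforated cube, and each perforated cube occurs in this way. It may be a closed hole, and then $c'$ is connected. Otherwise it contains some chamber with its six cubes removed, and these cubes are six components of $c'$. Since $2\leq k(e)\leq5$, the markers are exactly the perforated cubes, and again (1)--(3) hold.
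\end{proof}

Every term is equivalent to a first-order formula. So Lemma \ref{lem:tarski} and Proposition \ref{prop:proj} give the following theorem.

\begin{thm}\label{thm:three}
Let $n\geq2$. In $\RC(X)$, for any manifold $X$, and in $\RCP(\R^n)$, the CRA consists of all binary relations which are first-order definable from $\bC$ without parameters. For the models $\RC(X)$, the term is computed from the formula independently of $X$.
\end{thm}

\section{The contact relation algebra of a manifold}

From now on the model is $\RC(X)$. \emph{Definable} means first-order definable in $\langle U,\bC\rangle$ without parameters. All formulas constructed in this section depend at most on $n$, and not on $X$. Our aim is to define the relation between a tuple of regions and its presentations.

\subsection{Arithmetic and maps on nowhere dense sets}

Interpreting arithmetic in Euclidean topology goes back to Grzegorczyk \cite{Grz}; see also \cite{HJRT}. The accessibility of nowhere dense sets is the subject of Davis's theorem quoted in the introduction. We prove the uniform versions that we need.

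\begin{lemma}\label{lem:closed}
The points and the closed sets of $X$, with membership, are interpretable in $\langle U,\bC\rangle$, with each region representing itself. Finiteness and compactness of closed sets are definable.
\end{lemma}
\begin{proof}
Every closed $F\neq X$ is the intersection of two regions. This is clear for $F=\emptyset$. Otherwise take balls $Q_k$ by Lemma \ref{lem:balls} and disjoint standard balls $Q_k^0,Q_k^1\subseteq Q_k$, and use the regions $F\cup\bigcup_kQ_k^0$ and $F\cup\bigcup_kQ_k^1$. We let $(a,b)$ represent $a\cap b$, and adjoin $X$ as one extra element.

For a region $c$, the inclusion $a\cap b\subseteq c$ fails if and only if there are regions $u\subseteq a$ and $v\subseteq b$ which meet each other and miss $c$. For if $p\in(a\cap b)\setminus c$, take an open $V\ni p$ whose closure misses $c$, and put $u=\overline{V\cap a^\circ}$, $v=\overline{V\cap b^\circ}$. The converse is immediate. So inclusion of closed sets is definable. Points are the minimal nonempty closed sets, and open sets are represented by their complements. We can now express interior, closure, connectedness, components, local connectedness and discreteness.

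A closed, connected, locally connected subset of $X$ is arcwise connected, by the Mazurkiewicz--Moore--Menger theorem. So the arcs are the sets which are minimal among the closed, connected, locally connected sets containing two given distinct points. Since $n\geq2$, a homeomorphism of $X$ can move any finite set onto a segment in a chart, in any prescribed order. Hence the finite sets are the closed discrete subsets of arcs. The compact sets are the closed sets without an infinite closed discrete subset.
\end{proof}

\begin{lemma}\label{lem:arith}
The standard model of second-order arithmetic is interpretable in $\langle U,\bC\rangle$, in such a way that the cardinality of a finite subset of $X$ is a definable function.
\end{lemma}
\begin{proof}
Represent $k$ by the sets with $k$ points. Disjoint finite sets $F_1,F_2$ have equal size if and only if some closed $G\supseteq F_1\cup F_2$ has exactly one point of each in every component. To find $G$, move the points onto a segment in a suitable order and use disjoint subsegments. Arbitrary finite sets are compared through a third set disjoint from both. Addition is disjoint union. For $F_3$ disjoint from $F_1$, we have $|F_3|=|F_1||F_2|$ if and only if some closed $G\supseteq F_1\cup F_3$ has exactly one point of $F_1$ and $|F_2|$ points of $F_3$ in every component.

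For proper closed sets $G,H,T$, let $\rho(G,H,T)$ be the set of pairs $(k,d)\in\N\times H$ such that $d$ lies in a component $c$ of $G$ with $c^\circ\neq\emptyset$ and $|c\cap T|=k$. Membership in it is definable. Let $K$ be any nonempty closed nowhere dense set, with balls $Q_k$ from Lemma \ref{lem:balls}. Choose $d_k\in Q_k$ and $T_k\subseteq Q_k$ with $|T_k|=k$. For $I\subseteq\N$ put
\[
G=K\cup\bigcup_kQ_k,\qquad H=K\cup\{d_k:k\in I\},\qquad T=K\cup\bigcup_kT_k.
\]
The components of $G$ with nonempty interior are the $Q_k$, so
\begin{equation}\label{eq:rho}
\rho(G,H,T)=\{(k,d_k):k\in I\}.
\end{equation}
Let $(G,H,T)$ represent the domain of $\rho(G,H,T)$. By (\ref{eq:rho}), every subset of $\N$ is represented.
\end{proof}

Our formulas can now speak both about subsets of $X$ and about coded objects in $E$. The next lemma links the two.

\begin{lemma}\label{lem:maps}
Formulas can quantify over all continuous maps $f:K\to E$ with $K\subseteq X$ nonempty, closed and nowhere dense, in such a way that $f(p)=t$ is definable for points $p$ of $K$ and coded points $t$ of $E$.
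\end{lemma}
\begin{proof}
Given $K$, a relation $\rho=\rho(G,H,T)$ and a coded sequence $(t_k)$ in $E$, consider the following definable relation between $p\in K$ and $t\in E$:
\begin{quote}
for each rational $\varepsilon>0$ there is an open $V\ni p$ such that $|t_k-t|<\varepsilon$ whenever $(k,d)\in\rho$ and $d\in V$.
\end{quote}
We admit those parameters for which this relation is the graph of a continuous map on $K$. This is a definable condition.

It remains to see that each continuous $f:K\to E$ arises. Extend $f$ to a continuous $g:X\to E$ by Tietze's theorem. Take $\rho$ as in (\ref{eq:rho}) with $I=\N$, and put $t_k=g(d_k)$. By continuity of $g$, the relation holds of $(p,f(p))$. It holds of no other $(p,t)$, since every neighborhood of $p$ contains some $d_k$.
\end{proof}

In particular we can say that $f$ is a homeomorphism of $K$ onto a coded closed set, and that it maps a given closed subset of $K$ onto a given coded set.

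\subsection{Recognizing cells}

Call a compact subset $Q$ of a manifold a \emph{cell} if the pair $(Q,\partial Q)$ is homeomorphic to $(B^n,S^{n-1})$. We must recognize cells by looking only at nowhere dense sets. It is not enough that $\partial Q$ be a sphere, as the Alexander horned sphere shows. We use the following known theorem.

\begin{thm}[Flatness]\label{thm:flat}
Let $\Sigma\subseteq\R^n$ be homeomorphic to $S^{n-1}$. If $n\geq3$, assume that every neighborhood $V$ of any $p\in\Sigma$ contains a neighborhood $W$ of $p$ such that all loops in $W\setminus\Sigma$ are null-homotopic in $V\setminus\Sigma$. Then the closure of the bounded component of $\R^n\setminus\Sigma$ is a cell with boundary $\Sigma$.
\end{thm}

For $n=2$ this is the Schoenflies theorem. For $n\geq3$ the hypothesis implies that $\Sigma$ is locally flat, by Bing \cite{Bing} for $n=3$, by Freedman and Quinn \cite[Section 9.3]{FQ} for $n=4$, and by \v Cernavski\u\i\ \cite{Cer} and Daverman \cite{Daverman} for $n\geq5$. The conclusion then follows from Brown's theorems \cite{Brown60,Brown62}.

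\begin{defi}
A \emph{block} is a compact set $Q\subseteq X$ with nonempty interior, whose boundary $\Sigma$ is homeomorphic to $S^{n-1}$ and, if $n\geq3$, satisfies the following condition.
\begin{quote}
$(*)$ For every $p\in\Sigma$ and open $V\ni p$ there is an open $W$ with $p\in W\subseteq V$ such that each simple closed curve $J\subseteq W\setminus\Sigma$ lies in a compact nowhere dense $K\subseteq V\setminus\Sigma$ for which the inclusion $J\to K$ is null-homotopic.
\end{quote}
\end{defi}

\begin{lemma}\label{lem:block}
{\rm(1)} The class of blocks is definable.

{\rm(2)} Every standard ball is a block.

{\rm(3)} Every block contained in a chart is a cell.
\end{lemma}
\begin{proof}
(1) The boundary of a closed set is nowhere dense, and so is any simple closed curve. By Lemma \ref{lem:maps} we can say that such a set is homeomorphic to a sphere or to a circle. The inclusion $J\to K$ is null-homotopic if and only if there is an embedding $f:K\to E$ for which $f(J)\to f(K)$ is null-homotopic. This last condition is analytical in the codes of $f(J)$ and $f(K)$.

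(2) Only $(*)$ needs proof, so let $n\geq3$. Work in a chart in which $\Sigma$ is round, and choose $W$ so that the components of $W\setminus\Sigma$ are simply connected. A parametrization of $J$ extends to a map $g:B^2\to W\setminus\Sigma$. Triangulate the open disk locally finitely, with mesh tending to zero towards its boundary, and replace $g$ on each triangle by its linear interpolation. The new map is continuous on $B^2$ and agrees with $g$ on $S^1$. If the triangulation is fine enough, its image $K$ stays in $W\setminus\Sigma$. The compact set $K$ is the union of $J$ and countably many sets lying in planes. By Baire's theorem it is nowhere dense.

(3) Work in the chart. The set $Q^\circ=Q\setminus\Sigma$ is nonempty, bounded, and clopen in $\R^n\setminus\Sigma$. By the Jordan--Brouwer theorem it is the bounded component, and its closure is $Q$. If $n\geq3$, any loop in the open set $W\setminus\Sigma$ is homotopic there to a simple polygonal loop, which contracts in $V\setminus\Sigma$ by $(*)$. So Theorem \ref{thm:flat} applies.
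\end{proof}

\subsection{Carpets}

\begin{defi}
Let $S$ be a closed nowhere dense subset of a manifold $X$. The \emph{pieces} of $S$ are the closures of the components of $X\setminus S$. We call $S$ a \emph{carpet} if

(i) distinct components have disjoint closures, and $Q\cap S=\partial Q$ for every piece $Q$;

(ii) for every $p\in S$ and open $V\ni p$ there is an open $W$ with $p\in W\subseteq V$ such that each piece meeting $W$ contains $p$ or lies in $V$.
\end{defi}

This is a definable notion. The next two lemmas adapt constructions familiar from the theory of the Sierpi\'nski curve \cite{Whyburn}.

\begin{lemma}\label{lem:carpet}
Every closed nowhere dense $K\subseteq X$ lies in a carpet whose pieces are standard balls.
\end{lemma}
\begin{proof}
Let $V_0,V_1,\ldots$ be a base of nonempty open sets. At step $k$, if $V_k$ meets no ball chosen earlier, choose a standard ball in $V_k\setminus K$ of diameter at most $2^{-k}$. The chosen balls are disjoint and their interiors have dense union. Let $S$ be the complement of this union. Its pieces are the chosen balls, and (i) holds.

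For (ii), let $V$ contain the metric $2\varepsilon$-neighborhood of $p$. Only finitely many pieces have diameter at least $\varepsilon$. Choose $W$ within distance $\varepsilon$ of $p$, missing those of them which do not contain $p$.
\end{proof}

Let $S\subseteq X$ and $\tilde S\subseteq Y$ be carpets in two manifolds. A \emph{matching} is a homeomorphism $f:S\to\tilde S$ which maps the family of boundaries of pieces of $S$ onto the corresponding family for $\tilde S$. When these boundaries are nonempty, (i) shows that $f(\partial Q)=\partial\tilde Q$ determines a bijection $Q\mapsto\tilde Q$ between the pieces.

\begin{lemma}\label{lem:extend}
If all pieces of $S$ and $\tilde S$ are cells, then a matching $f$ extends to a homeomorphism $h:X\to Y$ with $h(Q)=\tilde Q$ for every piece $Q$.
\end{lemma}
\begin{proof}
Extend each homeomorphism $\partial Q\to\partial\tilde Q$ radially to $Q\to\tilde Q$. This gives a bijection $h:X\to Y$ which is continuous outside $S$.

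Let $p\in S$, and let $\tilde V$ be an open neighborhood of $f(p)$. Choose $\tilde W$ for $f(p)$ and $\tilde V$ by (ii). Let $Q_p$ be the piece containing $p$, or $\emptyset$ if there is none. The restriction of $h$ to $S\cup Q_p$ is continuous, so there is an open $V\ni p$ with $h(V\cap(S\cup Q_p))\subseteq\tilde W$. Choose $W$ for $p$ and $V$ by (ii).

A point of $W$ outside $S\cup Q_p$ lies in a piece $Q$ with $p\notin Q$, so $Q\subseteq V$. Then $\partial\tilde Q=f(\partial Q)\subseteq\tilde W$. Also $f(p)\notin\tilde Q$, because $\tilde Q\cap\tilde S=f(\partial Q)$. Hence $\tilde Q\subseteq\tilde V$. This proves $h(W)\subseteq\tilde V$, so $h$ is continuous. By symmetry, so is $h^{-1}$.
\end{proof}

\subsection{The definable relations}

\begin{prop}\label{prop:pres}
For each $m$ there is a formula which says, in every manifold $X$, that $(r_0,\ldots,r_m)$ is a presentation of $(X,a_1,\ldots,a_m)$.
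\end{prop}
\begin{proof}
The formula says that $r_0$ codes a manifold $Y\subseteq E$, that $r_1,\ldots,r_m$ code regions $b_1,\ldots,b_m$ of $Y$, and that for \emph{every} closed nowhere dense $K\subseteq X$ there are
\begin{itemize}
\item a carpet $S\supseteq K\cup\bigcup_i\partial a_i$ in $X$ whose pieces are blocks,
\item a coded carpet $\tilde S\supseteq\bigcup_i\partial b_i$ in $Y$ whose pieces are cells, and
\item a matching $f:S\to\tilde S$ such that $Q\subseteq a_i\Leftrightarrow\tilde Q\subseteq b_i$ for all pieces $Q$ and all $i$.
\end{itemize}
Boundaries of subsets of $Y$ are taken in $Y$. The conditions on $Y$, $b_i$ and $\tilde S$ alone are analytical. The remaining conditions are expressible by Lemmas \ref{lem:closed}, \ref{lem:maps} and \ref{lem:block}(1).

Suppose that $h:X\to Y$ is a homeomorphism with $h(a_i)=b_i$. Given $K$, take $S$ by Lemma \ref{lem:carpet}; its pieces are cells, and are blocks by Lemma \ref{lem:block}(2). Then $\tilde S=h(S)$ and $f=h|_S$ are as required.

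Conversely, suppose that the formula holds. Apply it to a carpet $K$ whose pieces are standard balls. Since $S\supseteq K$, each piece of $S$ lies in a piece of $K$, and so in a chart. By Lemma \ref{lem:block}(3) it is a cell. Lemma \ref{lem:extend} now gives a homeomorphism $h:X\to Y$ with $h(Q)=\tilde Q$. As $S$ is nowhere dense and contains $\partial a_i$, the region $a_i$ is the closure of the union of the pieces which it contains. The same is true of $b_i$. Hence $h(a_i)=b_i$.
\end{proof}

\begin{thm}\label{thm:main}
Let $X$ be a connected, second countable manifold without boundary, of dimension $n\geq2$.

{\rm(1)} A relation of any arity on the regions of $X$ is first-order definable from $\bC$ without parameters if and only if it is an analytical topological relation.

{\rm(2)} $\CRA(X)$ is the set of all binary analytical topological relations on $X$.

\noindent Moreover, for each analytical $\mathcal A\subseteq\mathcal P(\N)^3$, one term defines $\mathcal A^X$ in all such $X$ of dimension $n$.
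\end{thm}
\begin{proof}
By Lemma \ref{lem:arith} and Proposition \ref{prop:pres}, one formula says in every $X$ that some presentation of $(X,a_1,\ldots,a_m)$ lies in $\mathcal A$. Conversely, given a formula $\varphi$, let $\mathcal A$ consist of the codes of those $(Y,b_1,\ldots,b_m)$ for which $Y$ is a manifold and the regions $b_i$ satisfy $\varphi$ in $\RC(Y)$. This set is analytical, since quantifiers over regions become quantifiers over codes. Homeomorphisms preserve contact, so $\varphi$ defines $\mathcal A^X$. This proves (1), and the other assertions follow by Theorem \ref{thm:three}.
\end{proof}

Regard $\R^n$ as a coordinate subspace of $E$, so that its regions have codes.

\begin{coro}\label{cor:euclid}
For $n\geq2$, a binary relation on the regions of $\R^n$ belongs to $\CRA(\R^n)$ if and only if it is invariant under the homeomorphisms of $\R^n$ and the codes of its pairs form an analytical set.
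\end{coro}
\begin{proof}
Each $\mathcal A^{\R^n}$ has these two properties, because second-order arithmetic can quantify over embeddings. If $\bR$ has them, then $\bR=\mathcal A^{\R^n}$, where $\mathcal A$ consists of the codes of the triples $(\R^n,a,b)$ with $a\bR b$.
\end{proof}

\begin{remark}
A comparison of relation-algebraic logic with the 9-intersection model is proposed at the end of \cite{LLY}. On $\RC(\R^n)$, $n\geq2$, every 9-intersection relation is the value of a term. So are the relations ``$a\cap b$ has a prime number of components'', ``$\partial a\cap\partial b$ is a Cantor set'', and ``some homeomorphism of $\R^n$ maps $a$ onto $b$''.
\end{remark}

\begin{remark}
Corollary \ref{cor:euclid} fails for the line. The theory of $\RC(\R)$ is decidable, by Rabin's decidability theorem for the lattice of closed subsets of an interval \cite{Rabin}. So for a noncomputable analytical $I\subseteq\N$, the property ``the number of components of $a$ lies in $I$'' is not definable there.
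\end{remark}

\section{Extensional composition tables}

A partition $\mathcal R$ of $U\times U$, finite or infinite, is \emph{extensional} if $\bR\circ\bS$ is a union of members of $\mathcal R$ for all $\bR,\bS\in\mathcal R$. Let $\mathcal H$ be the partition into orbits of the homeomorphism group of $X$.

To count the orbits, associate with a region $a$ the topological invariant
\[
\sigma(a)=\{k\in\N:\ m\,\SP\,a\text{ for some }m\in M_{k+2}\}.
\]

\begin{lemma}\label{lem:sigma}
Every subset of $\N$ is $\sigma(a)$ for some region $a$.
\end{lemma}
\begin{proof}
Let $I\subseteq\N$, and apply Lemma \ref{lem:balls} to a singleton $\{p\}$. Let $m_k$ be $Q_k$ with $k+1$ holes if $k\in I$, and $Q_k$ otherwise. The nonempty connected clopen subsets of the region $a=\{p\}\cup\bigcup_km_k$ are the $m_k$, so $\sigma(a)=I$.
\end{proof}

\begin{thm}\label{thm:table}
Let $X$ be a connected, second countable manifold without boundary, of dimension at least two. Then $\mathcal H$ is an extensional refinement of RCC8 on $\RC(X)$, and every extensional refinement of RCC8 on $\RC(X)$ refines $\mathcal H$. Hence every such refinement has $2^{\aleph_0}$ relations, and $\mathcal H$ is the only one whose relations are invariant under homeomorphisms.
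\end{thm}
\begin{proof}
The RCC8 relations are invariant, and so is any composition of invariant relations. Thus $\mathcal H$ is an extensional refinement of RCC8.

Let $\mathcal R$ be any extensional refinement. Let $\mathfrak A$ be the set of relations $\bR$ such that both $\bR$ and $\bR^\sim$ are unions of members of $\mathcal R$. Composition distributes over arbitrary unions. Hence $\mathfrak A$ is closed under complement, converse, composition and \emph{arbitrary} intersections. It contains $\bC$ and $1'$, so it contains $\CRA(X)$. We show that it contains every orbit.

Fix a pair $(a,b)$ and a presentation $(r_0,r_1,r_2)$ of $(X,a,b)$. In Lemma \ref{lem:arith}, a triple of subsets of $\N$ is represented by a tuple of regions of fixed length, say $l-2$. For $j\leq2$ and $k\in\N$, let $Z_{j,k}$ be the set of regions $z$ such that
\begin{itemize}
\item $p_0(z),\ldots,p_{l-1}(z)$ are defined;
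\item the triple $(s_0,s_1,s_2)$ represented by $p_2(z),\ldots,p_{l-1}(z)$ is a presentation of $(X,p_0(z),p_1(z))$;
\item $k\in s_j$ if and only if $k\in r_j$.
\end{itemize}
The last condition uses only one bit of $r_j$. So each $Z_{j,k}$ is definable by Proposition \ref{prop:pres}, and lies in $\CRA(X)$ by Theorem \ref{thm:three}. Therefore
\[
p_0^\sim\circ\Bigl(\bigcap_{j,k}Z_{j,k}\Bigr)\circ p_1\ \in\ \mathfrak A.
\]
Every $l$-tuple of regions is coded by some $z$. So this relation consists of all pairs which have the presentation $(r_0,r_1,r_2)$, and it is the orbit of $(a,b)$. Thus $\mathcal R$ refines $\mathcal H$.

The number of relations follows from Lemma \ref{lem:sigma} and $|U|=2^{\aleph_0}$. Finally, a nonempty invariant subset of an orbit is the whole orbit.
\end{proof}

\section{Atoms and equations}

\subsection{Is the CRA of Euclidean space atomic?}

Theorem \ref{thm:table} shows that closing the CRA under arbitrary intersections, together with the relational operations, produces an atomic algebra whose atoms are the orbits. For the countable algebra $\CRA(\R^n)$ itself, consider the statements

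(A) every nonempty member of $\CRA(\R^n)$ contains an atom;

(B) two pairs of regions which belong to the same members of $\CRA(\R^n)$ are related by a homeomorphism of $\R^n$.

Corollary \ref{cor:euclid} turns these into questions of set theory. Our argument follows the pattern of Ajtai's work on second-order equivalence of countable structures \cite{Ajtai}. We use three standard facts \cite{Jech}. The constructible subsets of $\N$ form an analytical set. If $\mathrm V=\mathrm L$, then $\mathcal P(\N)^3$ has an analytical well-ordering. In an extension of $\mathrm L$ by a Cohen real, every ordinal definable subset of $\N$ is constructible.

\begin{thm}\label{thm:zfc}
Let $n\geq2$. Both {\rm(A)} and {\rm(B)} hold if $\mathrm V=\mathrm L$, and both fail in the extension of $\mathrm L$ by one Cohen real. So, if ZFC is consistent, each is independent of ZFC.
\end{thm}
\begin{proof}
Assume $\mathrm V=\mathrm L$, and let $\bR\in\CRA(\R^n)$ be nonempty. Take the least triple which is a presentation of a pair in $\bR$. The pairs with this presentation form an orbit contained in $\bR$, and their codes form an analytical set. By Corollary \ref{cor:euclid} this orbit is in the CRA. It is an atom, since all members of the CRA are invariant. This proves (A). Likewise, for each $j,k$ the relation ``$k$ belongs to the $j$th set of the least presentation of $(\R^n,a,b)$'' is in the CRA. These relations separate the orbits, which proves (B).

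Now work in $\mathrm L[J]$, where $J\subseteq\Z$ is generic for the finite partial functions from $\Z$ to $\{0,1\}$. The set of regions $a$ with $\sigma(a)\notin\mathrm L$ is nonempty by Lemma \ref{lem:sigma}, and belongs to the CRA by Corollary \ref{cor:euclid}. Suppose that it contains an atom. Each set $\{a:k\in\sigma(a)\}$ is in the CRA, so $\sigma$ has a constant value $I\notin\mathrm L$ on this atom. The atom is the value of a term, so $I$ is ordinal definable and hence constructible. This contradiction refutes (A).

For $I\subseteq\Z$, let $c_I$ be the union of the closed balls of radius $1/2$ centered at the points $(k,0,\ldots,0)$, $k\in\Z$, with the concentric open ball of radius $1/4$ removed when $k\in I$. The cut points of $c_I$ are the points of tangency. So a homeomorphism taking $c_I$ to $c_{\tilde I}$ permutes the links of this chain, preserving adjacency and holes. It follows that some map $k\mapsto\pm k+t$ takes $I$ to $\tilde I$. By genericity, each such map sends some element of $J$ into $J$. Hence no homeomorphism takes $c_J$ to $c_{\Z\setminus J}$.

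For a term $\tau$, however, the statement ``$(c_J,c_J)$ belongs to $\tau$'' is unchanged when $J$ is shifted. So if a condition forces it, all shifts of that condition force it. Any two conditions become compatible after one of them is shifted, so the empty condition decides the statement. The set $\Z\setminus J$ is also generic and generates the same model. Thus $(c_J,c_J)$ and $(c_{\Z\setminus J},c_{\Z\setminus J})$ satisfy the same terms, and (B) fails.
\end{proof}

\subsection{Equations valid in all RCC models}

In an arbitrary RCC model, terms are evaluated on the set $U$ of elements other than $0$ and $1$.

\begin{thm}\label{thm:undec}
It is undecidable whether an equation between two terms holds in all RCC models. Hence the set of three-variable sentences in $\bC$ which hold in all RCC models is undecidable.
\end{thm}
\begin{proof}
Take the terms $\pi_0,\pi_1$ with $\bD=\SP$. For a sentence $\psi$ of first-order arithmetic, let $\psi^*$ be its translation under Lemma \ref{lem:arith}. Let $\alpha$ be the sentence saying that $\pi_0,\pi_1$ are projections and that the formulas of this translation interpret a model of Robinson arithmetic. Then $\alpha$ holds in $\RC(\R^2)$. So the sentences $\psi$ for which $\alpha\to\psi^*$ holds in all RCC models form a consistent theory $\Gamma$ extending Robinson arithmetic. Every such theory is undecidable \cite{TMR}.

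Let $\tau_\psi$ be the term computed by Lemma \ref{lem:tarski} from $\alpha\wedge\neg\psi^*$, and consider
\[
\tau_\psi\cap-\bigl(1\circ-(\pi_0^\sim\circ\pi_1)\circ1\bigr)=\emptyset.
\]
The $\pi_i$ are always partial functions. If they are not projections in a model, then this equation and $\alpha\to\psi^*$ both hold there. If they are projections, the equation is equivalent to $\alpha\to\psi^*$. So the equation holds in all RCC models exactly when $\psi\in\Gamma$. The last assertion follows because equations translate effectively into three-variable sentences.
\end{proof}

\section{Summary and outlook}

On a connected, second countable manifold without boundary of dimension at least two, contact generates exactly the analytical topological relations between two regions. Relation algebra therefore defines the same binary relations as full first-order logic on these models. This strength explains why refining RCC8 leads to no manageable extensional table: the refinement cannot stop before it reaches the homeomorphism classification.

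For polyhedra we have shown that three variables suffice, but the description of the definable relations in Section 4 uses infinitely many balls and does not apply to them. Our markers also need dimension at least two. It remains to decide whether three variables suffice for finite unions of intervals on the line, and whether there is any RCC model with a first-order definable binary relation outside its CRA.

\begin{thebibliography}{99}
\bibitem{Mormann} T. Mormann, The contact algebra of the Euclidean plane has infinitely many elements, manuscript, PhilArchive.
\end{thebibliography}

\end{document}
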